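# SHARP LOSS BOUNDS FOR AN INTERIOR POINT METHOD IN LINEAR SEMI-INFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory for the interior point method of Stein and Still assumes the reduction ansatz. We determine how much can be lost without it, for linear semi-infinite problems whose index set is a centrally symmetric polytope in $\mathbb R^m$. The loss factor is the factor by which the index set must be inflated before the optimal value is as bad as the value at a limit of local minimizers of the smoothed problems. For index sets given by $s$ linear inequalities, its worst case is exactly $(s+2)/\sqrt{8s}$.

The main result concerns the best possible description of the index set. For all $m$ and $d$ there is a simple polytope such that every description by convex polynomial inequalities of degree at most $d$ in the original variables has loss factor at least $\frac1{400}\sqrt{m/d}$, however many inequalities it uses. Two decision variables suffice for this. Conversely, every centrally symmetric polytope has such a description with loss factor at most $1+2\sqrt{m/d}$.

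**Key words.** semi-infinite optimization, robust optimization, central path, smoothing, reduction ansatz, lower bound

**AMS subject classifications.** 90C34, 90C51, 90C17, 52B11

## 1. Introduction

This article studies the points that the interior point method of Stein and Still [15] can produce when its regularity assumption fails. We consider problems

$$SIP:\qquad \text{minimize } f(x)\quad\text{subject to}\quad g_j(x,y)\le 0,\ \ y\in Y,\ j\in J,$$

with $x\in\mathbb R^n$, a finite set $J$, and

$$Y=\{y\in\mathbb R^m\mid v_\ell(y)\le 0,\ \ell\in L\},\qquad L=\{1,\dots,s\}.$$

Throughout, $f$ is linear, each $g_j$ is affine in $x$ and in $y$ separately, and $Y$ is a centrally symmetric polytope. These problems are robust counterparts of linear programs [4].

The method replaces the maximizer of $g_j(x,\cdot)$ over $Y$ by a point on the lower level central path. The resulting smooth problem $P_\tau$ is passed to a local solver, and $\tau$ is driven to zero. By [15, Theorem 4.5], Fritz John points of $P_\tau$ accumulate at Fritz John points of the original problem, provided that the reduction ansatz and a nonsingularity condition hold in the limit. Convergence without the reduction ansatz is raised as an open question in [15, section 6]. For $SIP$ the ansatz requires unique lower level maximizers. It therefore fails wherever a single semi-infinite constraint creates a corner of the feasible set.

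Later work refines the analysis. Stein [14] shows that limits of Karush–Kuhn–Tucker (KKT) points may be merely Fritz John points, and gives conditions that exclude this. Stein and Winterfeld [16] bound the regularization error and derive a feasible variant. Related smoothing methods for bilevel problems have been analyzed under strong monotonicity or convexity of the lower level [7, 8], under a strong second order condition [17], or at strictly complementary points [9]. We know of no bound on the quality of the limits when the lower level is a degenerate linear program.

We measure this quality by a *loss factor* $\rho(v)\ge1$ (Definition 2.2). Limits of local minimizers of $P_\tau$ are feasible, and for $\rho>\rho(v)$ they are at least as good as every point that is feasible for the inflated index set $\rho Y$. Convergence to solutions would mean $\rho(v)=1$. The factor depends on the list $v=(v_1,\dots,v_s)$ and not only on $Y$. For $s$ linear inequalities we prove

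$$\rho(v)\le\frac{s+2}{\sqrt{8s}},$$

and a description of an interval attains this bound.

It is natural to try to remove the loss by describing $Y$ differently, with repeated, redundant, or nonlinear inequalities. Our main result determines how far this can go. Let $\rho^*(m,d)$ be the supremum, over centrally symmetric polytopes in $\mathbb R^m$, of the infimum of $\rho(v)$ over all their descriptions by convex polynomials on $\mathbb R^m$ of degree at most $d$. Then

$$\max\Big\{1,\ \frac1{400}\sqrt{\frac md}\Big\}\ \le\ \rho^*(m,d)\ \le\ 1+2\sqrt{\frac md}. \tag{1.1}$$

Thus the best linear or quadratic descriptions lose a factor of order $\sqrt m$ in the worst case. A loss bounded independently of $m$ requires a degree proportional to $m$, and such a degree suffices. The lower bound holds for a simple polytope. For each description it is realized by a problem with two decision variables, as a ratio of objective values.

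The loss arises because the gradient of the smoothed constraint corresponds to an index *outside* $Y$. A similar effect is known for the Boltzmann softmax, which fails to be nonexpansive [2]. Measuring errors by inflation of the uncertainty set is common in robust optimization [4]. Redundant constraints are used to bend central paths in [5], and an iteration bound valid for all self-concordant barriers is proved in [1]. Those results concern the work needed to follow a path, whereas ours concern the point that is reached. The order $\sqrt{m/d}$ also occurs in Barvinok's approximation of norms by polynomials [3], while here $Y$ is described exactly. Our proof uses a random walk that spends one coordinate per step, a device familiar from the martingale theory of uniform convexity [11].

Section 2 defines the loss factor and analyzes the central path near a face. Section 3 proves the upper bounds and section 4 the lower bound. Section 5 gives explicit examples, and section 6 discusses the scope of the results.

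## 2. Preliminaries

### 2.1. Descriptions and smoothed problems

The following assumption holds throughout.

*Assumption 1.* The set $Y\subset\mathbb R^m$ is a polytope with nonempty interior, and $Y=-Y$.

We write $\|\cdot\|_Y$ for the norm with unit ball $Y$, and $\|\cdot\|$ for the Euclidean and spectral norms.

**DEFINITION 2.1.** *A description of $Y$ is a finite list $v=(v_1,\dots,v_s)$ of convex polynomials on $\mathbb R^m$ that satisfies the Slater condition and $Y=\{y\mid v_\ell(y)\le0,\ \ell\in L\}$. Its degree is the largest degree of the $v_\ell$. It is called linear if its degree is one.*

Redundant and repeated inequalities are allowed. A convex function that is nonpositive on a convex set and vanishes at a relative interior point vanishes on the whole set. Hence all $v_\ell$ are negative on $\operatorname{int}Y$, and we scale them so that $v_\ell(0)=-1$. Put

$$F_\ell=-\ln(-v_\ell),\qquad F=\sum_{\ell\in L}F_\ell .$$

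The barrier $F$ is convex and analytic, and it tends to infinity at the boundary of $Y$. It is therefore strictly convex. For $c\in\mathbb R^m$ the function $\langle c,y\rangle-F(y)$ has a unique maximizer $y(c)$, which is continuous in $c$ and satisfies $\nabla F(y(c))=c$. By convexity of the $v_\ell$,

$$\langle c,y'-y(c)\rangle\le s-\sum_{\ell\in L}\frac{v_\ell(y')}{v_\ell(y(c))}\le s\qquad\text{for all } y'\in Y. \tag{2.1}$$

Write $g_j(x,y)=g_j(x,0)+\langle c_j(x),y\rangle$. In [15] the problem $P_\tau$ has additional variables $y^j,\gamma^j$, subject to lower level stationarity and smoothed complementarity equations. By [15, Lemma 2.8] the latter mean $\gamma^j_\ell>0$ and $-\gamma^j_\ell v_\ell(y^j)=\tau^2$. Thus $y^j=y(c_j(x)/\tau^2)$, and $\gamma^j$ is also a continuous function of $x$. Eliminating these variables preserves local minimizers and gives

$$P_\tau:\qquad \text{minimize } f(x)\quad\text{subject to}\quad \phi_j(x):=g_j\big(x,\,y(c_j(x)/\tau^2)\big)\le0,\ \ j\in J .$$

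### 2.2. The loss factor

We call $x^*$ a *limit of the method* if it is the limit of local minimizers $x^\nu$ of $P_{\tau_\nu}$ for some nonzero $\tau_\nu\to0$. By (2.1),

$$0\le\max_{y\in Y}g_j(x,y)-\phi_j(x)\le s\tau^2,$$

so every such limit is feasible for $SIP$. Let $\operatorname{val}(\rho Y)\in[-\infty,\infty]$ be the optimal value of $SIP$ with $Y$ replaced by $\rho Y$.

**DEFINITION 2.2.** *The loss factor $\rho(v)$ is the infimum of all $\rho\ge1$ such that*

$$f(x^*)\le\operatorname{val}(\rho Y)$$

*for every problem $SIP$ with index set $Y$ and every limit $x^*$ of the method run with the description $v$.*

If all $g_j(x,0)$ equal $-1$ and all $c_j$ are linear, then $\operatorname{val}(\rho Y)=\operatorname{val}(Y)/\rho$. For such problems $\rho$ is an approximation ratio in the usual sense.

### 2.3. The central path near a face

We shall use that a finite convex function which is constant on one line is constant on every parallel line [13, Theorem 8.6].

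Let $E$ be a proper face of $Y$ of positive dimension. Let $L_E$ be the set of all $\ell$ with $v_\ell\equiv0$ on $E$, and put $F_E=\sum_{\ell\notin L_E}F_\ell$. For $\ell\in L_E$ the polynomial $v_\ell$ vanishes on $\operatorname{aff}E$, so it is invariant under translations parallel to $E$. The other $v_\ell$ are negative on the relative interior of $E$. On that set $F_E$ is strictly convex, and it tends to infinity at the relative boundary.

Choose $c^0,c^1\in\mathbb R^m$ such that

$$\max_{y\in Y}\langle c^0,y\rangle=1\ \text{ is attained exactly on }E,\qquad \max_{y\in Y}\langle c^1,y\rangle\le1 . \tag{2.2}$$

Let $y_E(\xi)$ be the maximizer of $\xi\langle c^1,y\rangle-F_E(y)$ on the relative interior of $E$. It is continuous in $\xi$.

**LEMMA 2.3.** *For $\kappa\to\infty$ the point $y=y(\kappa c^0+\xi c^1)$ satisfies*

$$y\to y_E(\xi)\qquad\text{and}\qquad\kappa\,(1-\langle c^0,y\rangle)\to|L_E|,$$

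*uniformly for $\xi$ in bounded subsets of $[0,\infty)$.*

*Proof.* It suffices to consider sequences with $\kappa\to\infty$ and $\xi\to\bar\xi$. Using (2.1) with $y'\in E$ and with $y'=0$, we get

$$\kappa(1-\langle c^0,y\rangle)\le s+2\xi,\qquad \sum_{\ell\in L}|v_\ell(y)|^{-1}\le s+\kappa+\xi . \tag{2.3}$$

Write $y=p+w$, where $p$ is the point of $E$ closest to $y$. Since $Y$ is a polytope, $\|w\|=O(1-\langle c^0,y\rangle)=O(1/\kappa)$.

The functions $\langle c^0,\cdot\rangle$ and $v_\ell$, $\ell\in L_E$, are constant on $w+\operatorname{aff}E$. So $p$ maximizes the concave function $p'\mapsto\xi\langle c^1,p'\rangle-F_E(p'+w)$ on $\operatorname{aff}E$. Near $y_E(\bar\xi)$ these functions converge uniformly to a function with a strict maximum at $y_E(\bar\xi)$. By concavity, $p\to y_E(\bar\xi)$.

Now take the inner product of $\kappa c^0+\xi c^1=\nabla F(y)$ with $w$. The left-hand side gives $-\kappa(1-\langle c^0,y\rangle)+o(1)$. On the right-hand side, $\langle\nabla F_E(y),w\rangle\to0$. For $\ell\in L_E$ we have $0=v_\ell(p)=v_\ell(y)-\langle\nabla v_\ell(y),w\rangle+O(\kappa^{-2})$. Together with (2.3) this gives $\langle\nabla F_\ell(y),w\rangle=-1+O(1/\kappa)$. □

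## 3. Upper bounds

Suppose that $\nabla^2F$ is positive definite on $\operatorname{int}Y$, as it is for linear descriptions. Define

$$\eta(y)=\nabla^2F(y)^{-1}\nabla F(y),\qquad z(y)=y+\eta(y).$$

Thus $z(y)$ results from a Newton step for $F$ taken in the reverse direction. Implicit differentiation shows that

$$\nabla_c\langle c,y(c)\rangle=z(y(c)). \tag{3.1}$$

**PROPOSITION 3.1.** *Let $\nabla^2F$ be positive definite and $\|z(y)\|_Y<\rho$ on $\operatorname{int}Y$. Then for every $\tau\neq0$, every local minimizer and every KKT point $x$ of $P_\tau$ satisfies $f(x)\le\operatorname{val}(\rho Y)$. In particular, $\rho(v)\le\max\{1,\sup_y\|z(y)\|_Y\}$.*

*Proof.* Let $x'$ be feasible for the index set $\rho Y$, and let $\phi_j(x)=0$. Put $c=c_j(x)$, $y=y(c/\tau^2)$, and $z=z(y)$. By (3.1),

$$\langle\nabla\phi_j(x),x'-x\rangle=g_j(x',z)-g_j(x,z).$$

Since $z\in\operatorname{int}(\rho Y)$, we have $g_j(x',z)\le0$, with equality only if $g_j(x',\cdot)\equiv0$. Moreover,

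$$g_j(x,z)=\tau^{-2}\langle c,\nabla^2F(y)^{-1}c\rangle\ge0,$$

with equality only if $g_j(x,\cdot)\equiv0$. Hence either $\langle\nabla\phi_j(x),x'-x\rangle<0$, or $\phi_j$ vanishes on the whole segment $[x,x']$. An initial piece of this segment is therefore feasible for $P_\tau$. At a local minimizer this implies $f(x)\le f(x')$. At a KKT point the same conclusion follows from $\langle\nabla\phi_j(x),x'-x\rangle\le0$. □

For the standard description of the cube $[-1,1]^m$ one finds $z_i=2y_i/(1+y_i^2)$, so there is no loss. For general linear descriptions we have the following bound.

**THEOREM 3.2.** *Every linear description with $s$ inequalities satisfies*

$$\rho(v)\le\frac{s+2}{\sqrt{8s}} .$$

*For every $s\ge2$, equality holds for a description of $[-1,1]$.*

*Proof.* Let $v_\ell(y)=\langle a_\ell,y\rangle-1$, fix $y\in\operatorname{int}Y$, and put $t_\ell=\langle a_\ell,\eta\rangle/(1-\langle a_\ell,y\rangle)$. The identity $\langle\eta,\nabla^2F\,\eta\rangle=\langle\nabla F,\eta\rangle$ reads $\sum t_\ell^2=\sum t_\ell$, that is,

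$$\sum_{\ell\in L}\big(t_\ell-\tfrac12\big)^2=\frac s4 . \tag{3.2}$$

Suppose that $\zeta:=\|z(y)\|_Y>1$. Then $\zeta=\langle a_1,z(y)\rangle$ for some facet defining inequality, which we number first. By symmetry the opposite inequality also occurs, say $a_2=-a_1$. With $\xi=\langle a_1,y\rangle$, $A=t_1-\frac12$, and $B=\frac12-t_2$ we have

$$\zeta-1=(A-\tfrac12)(1-\xi),\qquad \zeta+1=(B+\tfrac12)(1+\xi).$$

In particular $A,B>\frac12$. Eliminating $\xi$ gives $\zeta(A+B)=2AB+\frac12$. Hence $\zeta\le\frac12(S+S^{-1})$ with $S=A+B$. By (3.2), $1<S\le\sqrt{s/2}$, so $\zeta\le(s+2)/\sqrt{8s}$. Proposition 3.1 now gives the bound. Equality is trivial for $s=2$ and is shown in Problem 1 of section 5 for $s\ge3$. □

A suitable description removes the dependence on $s$.

**THEOREM 3.3.** *For every $d\ge1$, the polytope $Y$ has a description of degree at most $d$ with $\rho(v)\le1+2\sqrt{m/d}$.*

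*Proof.* By John's theorem [10], after a linear change of variables $Y$ contains the Euclidean unit ball and lies in the concentric ball of radius $\sqrt m$. Then $\|z(y)\|_Y\le1+\|\eta(y)\|$.

Start with a linear description by $s_0$ inequalities. Add $r$ copies of a system of redundant inequalities whose barrier is $G$. With $t_\ell$ as above for the original inequalities,

$$\langle\eta,\nabla^2G\,\eta\rangle-\langle\nabla G,\eta\rangle=\frac1r\sum_{\ell=1}^{s_0}(t_\ell-t_\ell^2)\le\frac{s_0}{4r}. \tag{3.3}$$

For $d\le3$ add the inequalities $\pm y_i\le\sqrt{11m}$. On $Y$ we have $\nabla^2G\succeq\frac{2}{11m}\mathrm{Id}$ and $\|\nabla G\|\le\frac{2\sqrt m}{10m}$. So (3.3) gives $\|\eta\|^2-1.1\sqrt m\,\|\eta\|\le 11ms_0/(8r)$. For large $r$ it follows that $\|\eta\|\le2\sqrt{m/3}$.

For $d\ge4$ let $k=\lfloor d/2\rfloor$, and add the inequality $(1+\|y\|^2)^k\le R:=2(1+m)^k$. The left-hand side of (3.3) is at least

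$$\frac{2k(1+\|y\|^2)^{k-1}}{R-(1+\|y\|^2)^k}\Big(\|\eta\|^2+\frac{2(k-1)}{1+m}\langle y,\eta\rangle^2-\langle y,\eta\rangle\Big).$$

The first factor is at least $1/R$, and the second is at least $\|\eta\|^2-\frac{1+m}{8(k-1)}$. Since $k-1\ge d/5$, we obtain $\|\eta\|^2\le\frac{5m}{4d}+\frac{Rs_0}{4r}$. This is at most $4m/d$ for large $r$. In both cases Proposition 3.1 applies. □

## 4. Lower bounds

### 4.1. Nonoptimal limits

For $E,c^0,c^1$ as in (2.2) and $\zeta>1$, consider the problem

$$\text{maximize } x_1+\zeta x_2\quad\text{subject to}\quad \langle x_1c^0+x_2c^1,\,y\rangle\le1,\ \ y\in Y. \tag{4.1}$$

We regard it as a problem $SIP$ with $f(x)=-x_1-\zeta x_2$. The origin is strictly feasible. The point $(1,0)$ is feasible with value $1$, and $(0,1)$ is feasible with value $\zeta$. So $(1,0)$ is neither a solution nor a Fritz John point. Define

$$h(\xi)=\xi\,\big(\zeta-\langle c^1,y_E(\xi)\rangle\big),\qquad\xi\ge0 .$$

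**PROPOSITION 4.1.** *Suppose that $h$ fails to be nondecreasing. Then for all sufficiently small $\tau\ne0$, the problem $P_\tau$ associated with (4.1) has a local solution $x(\tau)=(1,0)+O(\tau^2)$. In particular, $\rho(v)\ge\zeta$.*

*Proof.* We have $h(0)=0$ and $h>0$ on $(0,\infty)$. By assumption there are $0<\xi^*<\bar\xi$ with

$$h(\xi^*)=\max_{[0,\bar\xi]}h=h(\bar\xi)+3\varepsilon,\qquad\varepsilon>0 .$$

Consider the rectangle $Q=[\frac12,2]\times[0,\tau^2\bar\xi]$, and write $x_1=\tau^2\kappa$, $x_2=\tau^2\xi$, and $y=y(\kappa c^0+\xi c^1)$. The constraint of $P_\tau$ is

$$x_1+\zeta x_2\le1+\tau^2\Big(\kappa(1-\langle c^0,y\rangle)+\xi(\zeta-\langle c^1,y\rangle)\Big).$$

By Lemma 2.3, for small $\tau$ the large bracket differs from $|L_E|+h(\xi)$ by at most $\varepsilon$ on $Q$. Hence the point of $Q$ with

$$\xi=\xi^*,\qquad x_1+\zeta x_2=1+\tau^2\big(|L_E|+h(\xi^*)-\varepsilon\big)$$

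is feasible. A maximizer $x(\tau)$ of $x_1+\zeta x_2$ over the feasible part of $Q$ must therefore satisfy $h(\xi)\ge h(\xi^*)-2\varepsilon$ and $x_1=1+O(\tau^2)$. It lies in the interior of $Q$, so it is a local solution of $P_\tau$.

Finally, $(0,1/\rho)$ is feasible for the index set $\rho Y$, and it is better than $(1,0)$ if $\rho<\zeta$. □

Let $\rho_0(v)$ be the supremum of $1$ and all $\zeta$ to which Proposition 4.1 applies for some $E,c^0,c^1$. Then $\rho_0(v)\le\rho(v)$. A small value of $\rho_0(v)$ forces a differential inequality on every edge.

**LEMMA 4.2.** *Let $m\ge2$ and $\rho_0(v)<\infty$. Let $\bar y$ be a relative interior point of an edge $E$, let $u\neq0$ be parallel to $E$, and put $\beta(t)=F_E(\bar y+tu)$. Then*

$$\|u\|_Y\,|\beta'(0)|\le(\rho_0(v)+1)\,\beta''(0).$$

*Proof.* We may assume $\|u\|_Y=1$ and $\beta'(0)>0$. Choose $c^1$ with $\langle c^1,u\rangle=1=\max_{y\in Y}\langle c^1,y\rangle$. Then $y_E(\beta'(t))=\bar y+tu$. For $\zeta>\rho_0(v)$ the function $h$ is nondecreasing, and hence so is

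$$t\mapsto\beta'(t)\,(\zeta-\langle c^1,\bar y\rangle-t)$$

near $t=0$. Differentiation gives $\beta'(0)\le(\zeta+1)\beta''(0)$. Let $\zeta$ decrease to $\rho_0(v)$. □

We can now state the main theorem.

**THEOREM 4.3.** *Let $d\ge1$ and $m>400^2d$. There is a simple polytope $Y=-Y\subset\mathbb R^m$ with the following property. For every description of $Y$ of degree at most $d$, there is a problem (4.1) with*

$$\zeta>\frac1{400}\sqrt{\frac md}$$

*whose smoothed problems $P_\tau$ have local solutions converging to $(1,0)$ as $\tau\to0$.*

Theorems 3.3 and 4.3 imply (1.1), because the lower bound there is trivial for $m\le400^2d$.

The proof has three parts. First, a convex function on a cube whose growth is that of a polynomial of degree $d$ cannot satisfy the inequality of Lemma 4.2 along all segments, unless it is degenerate or the constant is at least of order $\sqrt{m/d}$. Second, we construct a polytope with many places at which all the relevant segments occur, slightly displaced, in edges. Third, at one of these places the nearly active constraints are negligible, so that the displacements do not matter.

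### 4.2. Convex functions on a cube

For the rest of section 4 put

$$N=\Big\lfloor\tfrac1{15}\sqrt{m/d}\Big\rfloor,\qquad I=6dN,\qquad K=108\,dN^2,\qquad q=e^{1/N}.$$

Then $m\ge2K+2$. For $i\in\{1,2\}$ let

$$V_i=\{y\in\mathbb R^m\mid y_{2i-1}=y_{2i}=0\},\qquad V_i(R)=\{y\in V_i\mid\|y\|_\infty\le R\}.$$

A *test pair* in $V_i$ is a pair $(y,u)$ of vectors in $V_i\cap I^{-1}\mathbb Z^m$ with $\|y\|_\infty\le3$ and $\|u\|_\infty=1$. There are finitely many test pairs. For a function $\Phi$ we write

$$\Delta_{y,u}\Phi=\frac{\Phi(y+u)+q\,\Phi(y-u)}{1+q}-\Phi(y).$$

**LEMMA 4.4.** *Let $\Phi:V_i(4)\to\mathbb R$ be convex with $\Phi(0)=0$, and let $\varepsilon\ge0$. Suppose that*

(a) *$\Phi(4y)+\Phi(-4y)\le64^d\,(\Phi(y)+\Phi(-y))$ for all $y\in V_i(1)$;*

(b) *$\Delta_{y,u}\Phi\ge-\varepsilon$ for all test pairs in $V_i$.*

*Then $\Phi(e_l)+\Phi(-e_l)\le4K\varepsilon$ for every coordinate vector $e_l\in V_i$.*

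*Proof.* Split the coordinates of $V_i$ into two sets $A$ and $B$ with at least $K$ elements each. Let $r_l$ be independent uniform signs, and put $r_S=\sum_{l\in S}r_le_l$. We may assume

$$\mu:=\mathbb E\,\Phi(r_A)\ge\mathbb E\,\Phi(r_B).$$

By Jensen's inequality, $0\le\Phi(e_l)+\Phi(-e_l)\le2\mu$ for all $l\in A\cup B$. So it suffices to prove $\mu\le2K\varepsilon$.

Choose sets $B_0\subset B_1\subset\dots\subset B_K\subset B$ with $|B_k|=k$, and define

$$M(j,k)=\mathbb E\,\Phi\big(\tfrac jI\,r_A+r_{B_k}\big),\qquad0\le j\le3I,\quad0\le k\le K .$$

Convexity gives $M(2I,0)\ge2\mu$ and $M(0,k)\le\mu$. Together with (a) it also gives

$$M(j,k)\le\mathbb E\,\Phi(3r_A+r_B)\le\tfrac34\mathbb E\,\Phi(4r_A)+\tfrac14\mathbb E\,\Phi(4r_B)\le64^d\mu .$$

For $0<j<3I$ and $k<K$, apply (b) to $y=\frac jIr_A+r_{B_k}$ and $u=\frac1Ir_A+r_{B_{k+1}\setminus B_k}$. Taking expectations, and using the symmetry of the new sign, we obtain

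$$M(j,k)\le\frac{M(j+1,k+1)+q\,M(j-1,k+1)}{1+q}+\varepsilon . \tag{4.2}$$

Let $(X_k)$ be the random walk from $X_0=2I$ with steps $+1$ and $-1$ of probabilities $1/(1+q)$ and $q/(1+q)$. Stop it at the first time $\theta$ at which $X_\theta\in\{0,3I\}$ or $\theta=K$. Iterating (4.2) yields

$$2\mu\le M(2I,0)\le\mathbb E\,M(X_\theta,\theta)+K\varepsilon\le\mu+64^d\mu\,\mathbb P(X_\theta\ne0)+K\varepsilon . \tag{4.3}$$

Since $q^{X_k}$ is a martingale, $\mathbb P(X_\theta=3I)\le q^{-I}=e^{-6d}$. For the unstopped walk, Markov's inequality and $\ln\cosh\frac1{2N}\ge\frac1{9N^2}$ give

$$\mathbb P(X_K>0)\le\mathbb E\,q^{X_K/2}=q^I\big(\cosh\tfrac1{2N}\big)^{-K}\le e^{6d-12d}.$$

Hence $64^d\,\mathbb P(X_\theta\neq0)\le2\,(64/e^6)^d<\frac12$, and (4.3) implies $\mu\le2K\varepsilon$. □

The degree bound supplies condition (a).

**LEMMA 4.5.** *Let $\sigma$ be a concave univariate polynomial of degree at most $d$ with $\sigma\ge0$ on $[-8,8]$ and $\sigma(0)>0$. Then $\chi(t)=-\ln\big(\sigma(t)\sigma(-t)/\sigma(0)^2\big)$ satisfies $\chi(4)\le64^d\chi(1)$.*

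*Proof.* The function $\chi$ is even and convex on $(-8,8)$, and $\chi(0)=0$. So the polynomial $P=1-e^{-\chi}$, whose degree is at most $2d$, satisfies $0\le P\le\chi(1)$ on $[-1,1]$. Among polynomials of degree at most $2d$ bounded by one in modulus on $[-1,1]$, the Chebyshev polynomial $T_{2d}$ is the largest outside this interval [12]. Thus $P(4)\le T_{2d}(4)\chi(1)\le\frac12\,64^d\chi(1)$. By concavity $\sigma(\pm4)\ge\sigma(0)/2$, so $P(4)\le\frac34$. Therefore $\chi(4)=-\ln(1-P(4))\le2P(4)$. □

Let $\mathcal P$ be the set of convex polynomials $p$ on $\mathbb R^m$ of degree at most $d$ with $p(0)=-1$ and $-2\le p\le0$ on $[-8,8]^m$. This set is compact. We measure the size of $p\in\mathcal P$ by

$$\omega(p)=\max_{y\in[-10,10]^m}\big(\|\nabla p(y)\|^2+\|\nabla^2p(y)\|\big).$$

The next lemma shows that second differences of the barrier detect this size.

**LEMMA 4.6.** *There is a constant $c_*=c_*(m,d)>0$ with the following property. Let $p\in\mathcal P$ and $y^1,\dots,y^m\in[-9,9]^m$, and suppose that $-2\le p<0$ at all points $y^l$ and $y^l\pm e_l$. Then $H=-\ln(-p)$ satisfies*

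$$\sum_{l=1}^m\big(H(y^l+e_l)+H(y^l-e_l)-2H(y^l)\big)\ge c_*\,\omega(p).$$

*Proof.* Put $\sigma_l=-p(y^l)\in(0,2]$ and

$$\alpha_l=\tfrac12\big(p(y^l+e_l)+p(y^l-e_l)\big)-p(y^l),\qquad \delta_l=\tfrac12\big(p(y^l+e_l)-p(y^l-e_l)\big).$$

Then $0\le\alpha_l<\sigma_l$, and the $l$th summand equals

$$-\ln\frac{(\sigma_l-\alpha_l)^2-\delta_l^2}{\sigma_l^2}\ \ge\ \frac{\alpha_l(2\sigma_l-\alpha_l)+\delta_l^2}{\sigma_l^2}\ \ge\ \frac{\alpha_l}2+\frac{\delta_l^2}4 .$$

Write $p(y)=-1+\langle a,y\rangle+\tilde p(y)$, where $\tilde p$ belongs to the closed cone of convex polynomials of degree at most $d$ with vanishing value and gradient at the origin. Fix a norm $|\cdot|$ on polynomials of degree at most $d$. Below, $C$ denotes constants that depend only on $m$ and $d$.

The sum $\sum\alpha_l$ is linear in $\tilde p$ and continuous in $(\tilde p,y^1,\dots,y^m)$. If it vanishes, then $\tilde p$ is affine on a line in each coordinate direction. By the fact quoted in section 2.3, all partial derivatives of $\tilde p$ are then constant, so $\tilde p=0$. Compactness therefore gives $|\tilde p|\le C\sum\alpha_l$. Moreover, $|a_l|\le|\delta_l|+C|\tilde p|$, and $|\tilde p|$ is bounded for $p\in\mathcal P$. Hence

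$$\omega(p)\le C\big(\|a\|^2+|\tilde p|\big)\le C\sum_l(\alpha_l+\delta_l^2).\qquad\square$$

### 4.3. The polytope

Define

$$\Omega=\{\theta\in\mathbb R^2\mid|\theta_1|\le8,\ |\theta_2|\le9-(\theta_1/8)^{2d}\},\qquad\Gamma=\{(t,\,9-(t/8)^{2d})\mid|t|<8\}.$$

The convex set $\Omega$ contains $[-8,8]^2$. Every point of the arc $\Gamma$ is an exposed point of $\Omega$ and lies outside $[-8,8]^2$.

A nonzero polynomial on $\mathbb R^2$ of degree at most $d$ has at most $2d^2$ zeros on $\Gamma$. Indeed, the monomials $\theta_1^a(9-\theta_2)^{a'}$ with $a+a'\le d$ restrict to multiples of distinct powers $t^{a+2da'}$, of degree at most $2d^2$.

For $\theta\in\mathbb R^2$, let $b^i(\theta)\in\mathbb R^m$ have the entries $\theta_1,\theta_2$ in positions $2i-1,2i$ and zeros elsewhere.

**LEMMA 4.7.** *Let $\theta^1,\dots,\theta^T\in\Gamma$ and $\delta>0$. There is a simple polytope $Y=-Y$ such that the following hold for all base points $b=b^i(\theta^k)$:*

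(i) *$[-8,8]^m\subset Y\subset[-10,10]^m$ and $b+V_i(8)\subset Y$;*

(ii) *for each test pair $(y,u)$ in $V_i$ there is a vector $w$ with $\|w\|\le\delta$ such that $\{b+w+y+tu\mid|t|\le2\}$ lies in an edge of $Y$.*

*Proof.* For each choice of $i$, $k$, and $(y,u)$, pick $\theta'\in\Gamma$ with $\|\theta'-\theta^k\|\le\delta/2$. Do this so that all the points $\theta'$ differ from each other and from $\theta^1,\dots,\theta^T$. Let $Y'$ be the convex hull of the cube $[-8,8]^m$, the sets $b^i(\theta^k)+V_i(8)$, the segments

$$S=\{b^i(\theta')+y+tu\mid|t|\le3\},$$

and the negatives of all these sets. Then $Y'\subset\Omega\times\Omega\times[-8,8]^{m-4}$. Take a linear functional that exposes $\theta'$ in $\Omega$ and apply it to the coordinates $2i-1,2i$. Over $Y'$ it is maximal exactly on $S$. So each $S$ is an edge of $Y'$.

Write $Y'=\{y\mid|\langle a_r,y\rangle|\le1\ \text{for all }r\}$, and let $Y$ result from increasing the right-hand sides by small generic amounts. Then (i) holds. The polytope $Y$ is simple, since a linear dependence among active normals would impose a nontrivial linear equation on the right-hand sides.

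For (ii), consider the inequalities that are active on all of $S$. After the perturbation they define a polyhedron with lineality space $\mathbb Ru$. Any minimal face of it is a line parallel to $u$, whose distance from $\operatorname{aff}S$ tends to zero with the perturbation. The remaining inequalities are strict on the part $|t|\le2$ of $S$, and hence on nearby translates of that part. So a translate by a vector of norm at most $\delta/2$ lies in an edge of $Y$. □

*Proof of Theorem 4.3.*

*Step 1: Choice of $Y$.* With $c_*$ from Lemma 4.6, choose an integer $T\ge8d^2$ such that

$$\frac{2704\,d^2}{T}<\frac{c_*}{16Km}. \tag{4.4}$$

Fix distinct points $\theta^1,\dots,\theta^T\in\Gamma$. For $p\in\mathcal P$ the polynomials $\theta\mapsto p(b^i(\theta))$ are nonzero, because $p(0)=-1$. So at most $4d^2$ of the $T$ numbers

$$\lambda_k(p)=\min_{i=1,2}\big|p(b^i(\theta^k))\big|$$

vanish. The $(4d^2+1)$st smallest of them is thus a positive continuous function on the compact set $\mathcal P$. Hence there is $\lambda\in(0,\frac12]$ such that every $p\in\mathcal P$ satisfies $\lambda_k(p)<\lambda$ for at most $4d^2$ indices $k$.

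Next choose $\delta\in(0,1)$ so small that

$$\frac{16\sqrt m\,\delta}{\lambda^2}<\frac{c_*}{16Km}, \tag{4.5}$$

and so that each $p\in\mathcal P$ varies by at most $\lambda/4$ between points of $[-10,10]^m$ at distance at most $\delta$. Let $Y$ be the polytope from Lemma 4.7. It depends only on $m$ and $d$.

Let $v$ be any description of $Y$ of degree at most $d$. We claim that

$$\rho_0(v)>\frac N{10}-1 . \tag{4.6}$$

Since $\sqrt{m/d}>400$, we have $\frac N{10}-1\ge\frac1{150}\sqrt{m/d}-\frac{11}{10}\ge\frac1{400}\sqrt{m/d}>1$. So (4.6) and Proposition 4.1 imply the theorem. Assume that (4.6) fails.

*Step 2: Choice of a place.* Convexity, symmetry, and $v_\ell(0)=-1$ give $-2\le v_\ell\le0$ on $Y$. Hence $v_\ell\in\mathcal P$. Put $W=\sum_{\ell\in L}\omega(v_\ell)>0$.

Call $\ell$ *critical at $k$* if $\lambda_k(v_\ell)<\lambda$. Each $\ell$ is critical at no more than $4d^2$ indices. By averaging there is an index $k$, fixed from now on, whose set $L_1$ of critical constraints satisfies

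$$\sum_{\ell\in L_1}\omega(v_\ell)\le\frac{4d^2}{T}\,W\le\frac W2 . \tag{4.7}$$

For $\ell\in L_1$, the polynomial $v_\ell$ increases by more than $\frac12$ from the origin to a base point, and base points have norm less than $13$. Thus $\omega(v_\ell)\ge1/676$, and

$$|L_1|\le\frac{2704\,d^2}{T}\,W . \tag{4.8}$$

Let $L_2=L\setminus L_1$. Fix $i\in\{1,2\}$, put $b=b^i(\theta^k)$, and define

$$\Phi(y)=\sum_{\ell\in L_2}\big(F_\ell(b+y)-F_\ell(b)\big),\qquad y\in V_i(4).$$

For $\ell\in L_2$, the concave function $-v_\ell$ is nonnegative on $b+V_i(8)$ and at least $\lambda$ at $b$. So it is at least $\lambda/2$ on $b+V_i(4)$, and at least $\lambda/4$ within distance $\delta$ of that set. On this neighborhood,

$$\|\nabla^2F_\ell\|\le16\lambda^{-2}\,\omega(v_\ell). \tag{4.9}$$

The function $\Phi$ is convex and vanishes at the origin. Lemma 4.5, applied to $\sigma(t)=-v_\ell(b+ty)$ for each $\ell\in L_2$, shows that it satisfies condition (a) of Lemma 4.4.

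*Step 3: The edge inequalities.* Let $(y,u)$ be a test pair in $V_i$. Take $w$ and the edge $E$ from Lemma 4.7(ii), and put $\bar y=b+w+y$ and $\beta(t)=F_E(\bar y+tu)$.

We have $\|u\|_Y\ge\frac1{10}$. Since (4.6) fails, Lemma 4.2 gives $\beta'\le N\beta''$ on $(-2,2)$. Thus $e^{-t/N}\beta'(t)$ is nondecreasing, and $\beta'(t+1)\ge q\beta'(t)$ for $t\in[-1,0]$. Integration over this interval gives

$$\Delta_{\bar y,u}F_E\ge0 . \tag{4.10}$$

We estimate the terms of $F_E$ separately. If $\ell\in L_1\setminus L_E$, then $t\mapsto-v_\ell(\bar y+tu)$ is concave and nonnegative on $[-2,2]$. Its values at $\pm1$ are at least half its value at $0$, so $\Delta_{\bar y,u}F_\ell\le\ln2<1$.

If $\ell\in L_2$, then $v_\ell(\bar y)<0$, so $\ell\notin L_E$. The expression $\Delta_{\bar y,u}F_\ell$ is a convex combination of the two increments $F_\ell(\bar y\pm u)-F_\ell(\bar y)$. By (4.9) and $\|u\|\le\sqrt m$,

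$$\big|\Delta_{\bar y,u}F_\ell-\Delta_{b+y,u}F_\ell\big|\le16\lambda^{-2}\sqrt m\,\delta\,\omega(v_\ell).$$

Inserting these estimates and (4.8) into (4.10), we get $\Delta_{y,u}\Phi\ge-\varepsilon$, where by (4.4) and (4.5)

$$\varepsilon:=\Big(\frac{2704\,d^2}T+\frac{16\sqrt m\,\delta}{\lambda^2}\Big)W<\frac{c_*W}{8Km}.$$

So $\Phi$ also satisfies condition (b) of Lemma 4.4.

*Step 4: The contradiction.* Apply Lemma 4.4 for $i=1$ and for $i=2$. Put $y^l=b^2(\theta^k)$ for $l\le2$ and $y^l=b^1(\theta^k)$ for $l\ge3$. Then for every $l$,

$$\sum_{\ell\in L_2}\big(F_\ell(y^l+e_l)+F_\ell(y^l-e_l)-2F_\ell(y^l)\big)\le4K\varepsilon .$$

Summing over $l$ and using Lemma 4.6 and (4.7), we obtain

$$\frac{c_*W}2\le c_*\sum_{\ell\in L_2}\omega(v_\ell)\le4Km\,\varepsilon<\frac{c_*W}2 .$$

This contradiction proves (4.6). □

## 5. Examples

### 5.1. The extremal description

*Problem 1.* Let $s\ge3$ and $R=\sqrt{s/2}$. Describe $Y=[-1,1]$ by $y\le1$, $-y\le1$, and $s-2$ copies of $y\le R$.

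At $\bar y=1/R$, the number $\eta=\frac12(R-1/R)$ gives $t_1=\frac12(1+R)$, $t_2=\frac12(1-R)$, and $t_\ell=\frac12$ for $\ell\geq3$. These values satisfy (3.2), which says $\eta^2F''(\bar y)=\eta F'(\bar y)$. Hence $F'(\bar y)>0$ and

$$z(\bar y)=\tfrac12(R+1/R)=\frac{s+2}{\sqrt{8s}} .$$

For $1<\zeta<z(\bar y)$ consider

$$\text{minimize } x_1-\zeta x_2\quad\text{subject to}\quad x_2y\le x_1,\ \ y\in Y,\qquad0\le x_2\le1 .$$

Its solution is $(1,1)$, and $\operatorname{val}(\rho Y)=\rho-\zeta<0$ for $1\le\rho<\zeta$. After elimination of $x_1$, the problem $P_\tau$ maximizes $h(x_2/\tau^2)$ over $x_2\in[0,1]$, where $h(\xi)=\xi(\zeta-y(\xi))$.

By (3.1), $h'(\xi)=\zeta-z(y(\xi))$. This is positive at $\xi=0$ and negative at $\xi=F'(\bar y)$. Since $z$ is a nonconstant rational function, the zeros of $h'$ are simple for all but finitely many $\zeta$. Take such a $\zeta$, and let $\xi^*$ be the smallest positive zero. Then

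$$x_2(\tau)=\min\{1,\tau^2\xi^*\}$$

defines a curve of strict local minimizers of $P_\tau$. It converges to the origin, where $f=0$. So $\rho(v)\ge\zeta$, and letting $\zeta$ tend to $z(\bar y)$ completes the proof of Theorem 3.2.

This example also shows that exact path following does not avoid the loss. For $\tau^2\ge1/\xi^*$ the problem $P_\tau$ has only one local minimizer, and it has the correct value $x_2=1$. The curve above is its only continuous continuation by local minimizers, and it ends at $x_2=0$.

### 5.2. A box with a bound on the sum

Redundant constraints are not needed for a loss of order $\sqrt s$.

*Problem 2.* Let $k\ge6$ be even, let $m=k^2+1$, and take the standard description of

$$Y=\Big\{y\in[-1,1]^m\ \Big|\ \Big|\sum_iy_i\Big|\le k^2-k\Big\}.$$

By parity, no vertex of the cube lies on the two additional hyperplanes. So the linear independence constraint qualification holds everywhere.

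Let $E$ be the facet $\sum y_i=k^2-k$, and let $c^1=-e_m$. By symmetry, $y_E(\xi)$ has the form $y_m=-t$ and $y_i=1-(k-t)/k^2$ for $i<m$. Here $\xi=\beta'(t)$ with

$$\beta(t)=-\ln(1-t^2)-k^2\ln(k-t)-k^2\ln(2k^2-k+t).$$

Thus $h=\beta'(t)(\zeta-t)$, and $h$ is decreasing at $t=0$ whenever $\zeta<\beta'(0)/\beta''(0)$. We compute

$$\frac{\beta'(0)}{\beta''(0)}=(k-1)\,\frac{2k(2k-1)}{3(2k-1)^2+1}>\frac{k-1}3 .$$

So Proposition 4.1 applies with $\zeta=(k-1)/3$, while the bound of Theorem 3.2 is about $k/2$. For $m=145$, the method has a limit that attains at most $3/11$ of the optimal value.

### 5.3. A small polytope without a good linear description

The proof of Theorem 4.3 gives no polynomial bound on the number of facets. For $d=1$ there is an explicit polytope with fewer than $4m^2$ facets.

*Problem 3.* Let $m\ge4$ and $\alpha=m^{-1/2}$, and read indices modulo $m$. Let $Y$ be the set of all $y\in[-8,8]^m$ with

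$$|y_l|\le1+\alpha\,r\,y_{i+1}+2(8-r\,y_i)\qquad\text{for all } i,\ \ l\notin\{i,i+1\},\ \ r=\pm1 .$$

Then $Y=-Y$ and $[-4,4]^m\subset Y$.

**PROPOSITION 5.1.** *There is an absolute constant $c>0$ such that every linear description of this polytope satisfies $\rho(v)\ge c\sqrt m$.*

*Proof.* Fix $i$ and signs $r$ and $r_l$ for $l\notin\{i,i+1\}$. The segment

$$y_i=8r,\qquad y_{i+1}=rt,\qquad y_l=r_l(1+\alpha t),\qquad|t|\le1,$$

lies in $Y$ and satisfies $m-1$ independent constraints with equality. So it lies in an edge, and its direction $u$ has $\|u\|_Y\ge\frac18$.

Let $\langle a,y\rangle\le1$ be an inequality of the description. Then $\|a\|_1\le\frac14$. Put $X=\sum_{l\ne i,i+1}r_la_l$ and $Z=8ra_i+X$. In the notation of Lemma 4.2, this inequality contributes

$$\vartheta=\frac{\alpha X+ra_{i+1}}{1-Z}=\frac{\alpha Z+r(a_{i+1}-8\alpha a_i)}{1-Z}$$

to $\beta'(0)$ and $\vartheta^2$ to $\beta''(0)$. We set $\vartheta=0$ if it is active on the edge. Feasibility of the segment gives $|\vartheta|\le1$.

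Choose the signs at random. If $|a_i|\le\frac1{32}$, then $|Z|\le\frac12$, and

$$\mathbb E\frac Z{1-Z}=\mathbb E\frac{Z^2}{1-Z^2}\ge\|a\|^2-a_{i+1}^2,\qquad\Big|\mathbb E\frac r{1-Z}\Big|\le32|a_i| .$$

Hence, with an absolute constant $C$,

$$\mathbb E\vartheta\ge\alpha\|a\|^2-C(a_i^2+a_{i+1}^2),\qquad\mathbb E\vartheta^2\le C\big(\alpha^2\|a\|^2+a_i^2+a_{i+1}^2\big).$$

For $|a_i|>\frac1{32}$ the same bounds follow from $|\vartheta|\le1$, after increasing $C$. Now sum over the description, and average the inequality of Lemma 4.2 over the signs and over $i$. This yields

$$\tfrac18\big(m^{-1/2}-2C/m\big)\le(\rho(v)+1)\,3C/m .$$

Together with $\rho(v)\ge1$, this proves the assertion. □

## 6. Final remarks

The lower bounds concern local minimizers of $P_\tau$, which is what a local solver can be expected to return. They do not contradict the convergence of global minimizers in [15, Theorem 4.3]. Apart from exact path following in Problem 1, we make no claim about which local minimizer a particular solver selects. In Theorem 4.3 the problem (4.1) may depend on the description, and the constant $400$ has not been optimized.

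The lower bound of Theorem 4.3 persists if the smoothed constraint is tightened by the error bound $s\tau^2$ to obtain feasible iterates, as in [16]. For (4.1), the substitution $x=(1-s\tau^2)\tilde x$ turns the tightened problem into $P_{\tilde\tau}$ with $\tilde\tau^2=\tau^2/(1-s\tau^2)$. The bound also applies to every larger problem class, including generalized semi-infinite problems.

The loss is a property of the method, since $SIP$ itself is a linear program. It is caused by using the barrier to select $y^j$ while omitting it from the upper level constraint. Constraining $\max_y\,(g_j(x,y)-\tau^2F(y))$ instead gives convex subproblems. Our lower bounds do not apply to that modification, nor to reformulations based on lower level duality [6].

Two questions remain open. The first is whether, for $d\ge2$, the order $\sqrt{m/d}$ is attained by polytopes with polynomially many facets. The second is how much can be gained from descriptions with polynomially many auxiliary variables, which Definition 2.1 excludes.
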